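# The Critical Length for Causal Boundary Guarding by a Vehicle on the Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a guarding vehicle loses by not knowing future targets. Targets enter a rectangle of width $W$ and length $L$ along one edge, uniformly and at Poisson rate $\lambda$. They translate at speed $v$ to the opposite edge, the deadline. A single unit-speed vehicle, confined to the deadline, intercepts them. The price of causality is the relative gap between the best causal and non-causal capture fractions. For $\lambda W\ge2$ we bound it from both sides, for all $L$ and $v$ and with absolute constants. Two regimes appear, separated by the critical length $L_*=vW(\lambda W/2)^{1/4}$. Below $L_*$ the price has order $\min\{1,(v^2W/\lambda L^2)^{1/3}\}$. Above $L_*$ this is multiplied by a factor $e^{-\Theta(L/L_*)}$. The lower bounds hold for every causal policy, and a periodically replanned Longest Path policy attains the upper bounds. Finally, for all fixed $\lambda,W,v$, the price has an exact exponential rate as $L\to\infty$. We characterize this rate and give a tie-breaking rule with which the same policy achieves it.

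## I. Introduction

A vehicle defending a perimeter must commit to a route while only part of the approaching traffic is visible. Warning time costs sensing range. A designer therefore needs to know how much of it is useful, and whether replanning through the visible targets makes good use of it.

Smith, Bopardikar and Bullo [1] introduced the dynamic boundary guarding problem. For fast targets they proposed the Longest Path policy, which keeps the vehicle on the deadline. They bounded its relative loss against a non-causal policy by $vW/L$, and suggested that $W$ could be replaced by a smaller length. They left open the capture fraction for $L<vW$, and asked for bounds reflecting the near-optimality seen in their simulations. Later work treats circular perimeters [2], worst-case arrivals on a line [3], and heterogeneous teams [4]. Closest to our question, Ma and Karaman [5] related reward collection in an unbounded field to last-passage percolation. For light-tailed rewards, they showed that receding-horizon planning is near-optimal with a sensing range logarithmic in the mission length.

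The non-causal problem is a longest increasing subsequence problem, whose online version goes back to Samuels and Steele [6]. The length and shape of longest paths in the plane are well understood [7]–[10], and paths in a strip are studied in [11]. The time scale $(\text{width})^{3/2}$ is known to govern the merging of longest paths, and with it the mixing of exclusion processes [12], [13]. Those results concern paths chosen with full information. Our task is to bound every causal policy, including when its loss is exponentially small.

*Contributions.* We consider one vehicle confined to the deadline, with uniform Poisson arrivals. Define

$$w=\sqrt{\frac{\lambda W}{2}},\qquad h=\frac Lv\sqrt{\frac{\lambda}{2W}},\qquad\text{so that}\quad \frac{h}{w^{3/2}}=\frac{L}{L_*}.\tag{1}$$

Let $\rho(P)$ be the relative loss of a policy $P$ against the non-causal optimum, and let $\rho^*$ be its infimum over causal policies. We prove that for $\lambda W\ge2$ and all $L,v>0$,

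$$\frac{c\,e^{-CL/L_*}}{(1+h)^{2/3}}\ \le\ \rho^*\ \le\ \rho(\mathrm{LP})\ \le\ \frac{C\,e^{-cL/L_*}}{(1+h)^{2/3}}.\tag{2}$$

Here $c,C>0$ are absolute, and LP is the Longest Path policy replanned at a fixed period. Thus the change of regime occurs at $L_*$, rather than at $vW$.

We then fix any $\lambda,W,v>0$ and prove that $\rho^*=e^{-(\gamma(w)+o(1))h}$ as $L\to\infty$. The exponent $\gamma(w)$ is the decay rate of an explicit event that involves no policy. A new policy, the Hedged Longest Path policy, achieves it.

Section II formulates the problem and Section III collects facts about longest paths. Sections IV and V treat environments shorter and longer than $L_*$, and together prove (2). Section VI identifies the optimal exponent.

## II. Problem Formulation

Demands (targets) appear uniformly on $[0,W]\times\{0\}$ at Poisson rate $\lambda$ and travel at speed $v>0$ to the deadline $[0,W]\times\{L\}$. The vehicle moves along the deadline at speed at most one, and its abscissa is $X(t)$. It captures a demand by being at the demand's position when the demand reaches the deadline.

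Represent a demand by $(x,t)$, its abscissa and the time at which it reaches the deadline. Measure both in units of $\sqrt{2W/\lambda}$. After a shift of the time origin, the demands form a Poisson process $\Pi$ of intensity $2$ in the strip $[0,w]\times[0,\infty)$. Each is seen $h$ time units in advance. For the analysis we extend $\Pi$ to the whole plane.

A *path* is a 1-Lipschitz function on a time interval $[s,t]$. Its *weight* is the number of points of $\Pi$ on its graph with times in $(s,t]$. Let $T(x,s;y,t)$ be the largest weight of a path in the strip from $(x,s)$ to $(y,t)$, or $-\infty$ if there is none. Let $T^0$ be the same quantity for paths in the plane. A *slab* is the part of the strip between two times.

*Causal Policy.* A policy is causal if $X(t)$ is determined by the demands up to time $t+h$ and an independent random seed. Let $N(s,t)$ be the weight of $X$ on $[s,t]$, and set

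$$g(P)=\limsup_{t\to\infty}\mathbb E[N(0,t)]/t .$$

Demands arrive at rate $2w$, so the capture fraction of [1] is $\mathbb F_{\rm cap}(P)=g(P)/2w$.

*Non-causal Policy.* With all demands known, the best capture rate is

$$g_\infty=\lim_{t\to\infty}\mathbb E\big[\max_{x,y}T(x,0;y,t)\big]/t .$$

The limit exists by subadditivity.

*Problem Statement.* Let $\rho(P)=1-g(P)/g_\infty$. Determine the *price of causality* $\rho^*=\inf_P\rho(P)$, taken over causal policies, and find policies that come close to it.

**Remark II.1 (Scope).** In [1] it is argued that for $v\ge1$ the vehicle need not leave the deadline. We do not use that argument. Confinement to the deadline is an assumption here, for causal and non-causal policies alike. □

Throughout, $c,C>0$ are absolute constants that may change from line to line.

## III. Preliminary Combinatorial Results

### A. Longest Paths Through Poisson Points

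Let $\tau_n=T^0(0,0;0,n)$. A *geodesic* is a longest path that is linear between its endpoints and the points it collects.

**Theorem III.1 (Longest paths in the plane).**

(i) As $n\to\infty$, $(\tau_n-2n)/n^{1/3}$ converges in law to the GUE Tracy–Widom distribution, whose support is $\mathbb R$ [7].

(ii) For $n\ge1/2$ and $\theta>0$, $\mathbb P[|\tau_n-2n|>\theta n^{1/3}]\le Ce^{-c\theta}$ ([8]; see [10, Thm. 2.2]).

(iii) For $n\ge1/2$ and $\theta>0$, the probability that some geodesic from $(0,0)$ to $(0,n)$ leaves $|x|\le\theta n^{2/3}$ is at most $Ce^{-c\theta}$ ([9]; see [10, Thm. 2.6]).

Multiplying $t+x$ and $t-x$ by reciprocal positive factors preserves paths and the law of $\Pi$. Hence, for a chord of duration $n$ and slope $\alpha$, the largest weight between its ends has the law of $\tau_{n\phi(\alpha)}$, where $\phi(\alpha)=\sqrt{1-\alpha^2}$. For $|\alpha|\le2/3$ and $n\ge1$, part (iii) holds with distance measured horizontally from the chord.

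**Theorem III.2 (Disjoint occurrence, [15]).** Let $E$ be an increasing event for a Poisson process in a bounded region. The probability that $E$ is realized by each of two disjoint subsets of the process is at most $\mathbb P[E]^2$.

### B. Uniform Estimates

For $n\ge1$ put $r=n^{2/3}$ and

$$K_n(x,y)=n^{-1/3}\big(T^0(xr,0;yr,n)-2n\big).$$

Estimates of the following kind, and the method of proof, are due to [9]. We derive the form we need.

**Lemma III.3 (Uniform estimates).** Let $\theta\ge1$.

(a) Let $I=[i,i+1]$ and $J=[j,j+1]$, with $z=|i-j|\le n^{1/3}/2$. Assume $n\ge1000$ or $z=0$. Let $U$ be the parallelogram with bases $rI\times\{0\}$ and $rJ\times\{n\}$, and let $\alpha=(j-i)n^{-1/3}$ be its slope. With probability at least $1-Ce^{-c\sqrt\theta}$, every point of the lower base is joined to every point of the upper base by a path in $U$ of weight at least $2n\phi(\alpha)-(\theta+Cz)n^{1/3}$.

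(b) For each $i$, with probability at least $1-Ce^{-c\sqrt\theta}$,

$$K_n(x,y)\le\theta-(x-y)^2/10\qquad\text{for all }x\in[i,i+1],\ y\in\mathbb R .$$

(c) For $n\ge n_0(\theta)$, with probability at least $e^{-C\theta^{3/2}}$, some path from $(0,0)$ to $(0,n)$ within $|x|\le r/2$ has weight at least $2n+\theta n^{1/3}$.

*Proof.* For bounded $n$, (a) follows by using chords and (b) by Poisson tails. So let $n$ be large.

(a) First consider a single chord of duration $n'\ge1$ and slope $|\alpha'|\le2/3$. We claim that, except with probability $Ce^{-c\sqrt\theta}$, its ends are joined within distance $n'^{2/3}/4$ of it by a path of weight at least $2n'\phi(\alpha')-\theta n'^{1/3}$. We may assume that $\theta$ is large and at most $2n'^{2/3}$. Cut the chord into $m=\lceil\theta^{3/4}\rceil$ equal pieces. Apply (ii) to each piece with parameter $\theta m^{-2/3}$, and (iii) with parameter $m^{2/3}/4$. Both parameters are at least $c\sqrt\theta$, so a union bound proves the claim.

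Next build a binary tree from the center of $U$. Put $r_k=2^{-k}r$. The nodes of level $k$ are the midpoints of the $2^k$ equal parts of the cross-section of $U$ at time $n-r_k^{3/2}/2$. Stop at the last level with $r_k\ge100$. Every point of the upper base is then reached from a leaf by a chord of bounded duration and slope within $0.1$ of $\alpha$. Build the same tree toward the lower base.

An edge leaving level $k$ has duration $n_k=\frac12(1-2^{-3/2})r_k^{3/2}$. It has offset $r_k/4$ from the direction $\alpha$, so its slope $\alpha'$ is within $0.1$ of $\alpha$. It stays at least $r_k/4\ge n_k^{2/3}/4$ from the sides of $U$. Apply the claim to each such edge with parameter $2^{k/4}\theta$. The failure probabilities sum to at most $Ce^{-c\sqrt\theta}$, and the deficits along a branch sum to at most $C\theta n^{1/3}$. By Taylor's formula,

$$n_k\phi(\alpha')\ge n_k\phi(\alpha)-C|\alpha|r_k-Cr_k^{1/2}.$$

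These errors sum to at most $C(z+1)n^{1/3}$. Rescaling $\theta$ gives (a).

(b) Fix $j\in i+\mathbb Z$ and let $z=|i-j|$. Suppose $z\le n^{1/3}/2$. Translate $U$ along its axis by $-n$ and by $n$ in time, and let $p,q$ be the midpoints of the two outer bases. Every path between the bases of $U$ extends to a path from $p$ to $q$. Apply (ii) to $pq$ and (a) to the two translates. Since $2n\phi(\alpha)\le2n-z^2n^{1/3}$, we get $K_n\le3\theta+Cz-z^2$ on $I\times J$.

Suppose $z>n^{1/3}/2$. Every such path then extends to one from $((i+\frac12)r,-r)$ to $((j+\frac12)r,n+r)$. The largest weight between these points is stochastically at most $\tau_{0.9n}$. By (ii), $K_n\le\theta-n^{2/3}/5\le\theta-(x-y)^2/5$ wherever $K_n$ is finite on $I\times J$.

In both cases $K_n+(x-y)^2/10\le3\theta+C-z^2/20$ on $I\times J$, except with probability $Ce^{-c\sqrt\theta}$. Replace $\theta$ by $\theta+z^2/60$ and sum over $j$.

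(c) Cut the chord into $m=\max\{\lceil\theta^{3/2}\rceil,m_0\}$ equal pieces, with $m_0$ a large constant. By (i) and (iii), each piece independently has probability at least $c$ of having a geodesic in $|x|\le r/2$ of weight at least $2n/m+(n/m)^{1/3}$. Concatenate them. ∎

For $w\ge1$ and a slab of duration $n=w^{3/2}$, let

$$\Theta=w^{-1/2}\max_{x,y\in[0,w]}|T(x,s;y,s+n)-2n|.$$

Parts (a) and (b) give

$$\mathbb P[\Theta>\theta]\le Ce^{-c\sqrt\theta}.\tag{3}$$

Fix an absolute $\theta_0\ge1$ with $\mathbb P[\Theta\ge\theta_0]\le1/4$, and call the slab *regular* if $\Theta<\theta_0$. We also have

$$\max\{c,\ 2-C/w\}\le g_\infty\le2\qquad(w\ge1).\tag{4}$$

The upper bound follows from $T(x,0;y,t)\le T^0(0,-w;0,t+w)$ and (ii). The lower bounds follow by returning to $w/2$ after every $1$, respectively $w^{3/2}$, time units.

### C. The Crossing Cost of a Slab

**Definition III.4 (Crossing cost).** For $t-s\ge w$, write $T(x,y)=T(x,s;y,t)$. The crossing cost of the slab $[s,t]$ is the integer

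$$\Delta(s,t)=T(0,0)+T(w,w)-T(0,w)-T(w,0).$$

Set $q_j(t)=\mathbb P[\Delta(0,t)\ge j]$.

**Lemma III.5 (Properties of the crossing cost).** For $x\le x'$ and $y\le y'$,

$$0\le T(x,y)+T(x',y')-T(x,y')-T(x',y)\le\Delta(s,t).\tag{5}$$

Enlarging a slab cannot increase $\Delta$. Hence $q_j$ is nonincreasing, and $q_j(t+t')\le q_j(t)q_j(t')$ for $t,t'\ge w$.

*Proof.* Paths from $x$ to $y'$ and from $x'$ to $y$ meet, and exchanging their tails gives the lower bound. The middle expression in (5) is additive over rectangles $[x,x']\times[y,y']$, which gives the upper bound.

In a larger slab take longest paths from $0$ to $0$ and from $w$ to $w$. Reconnect them crosswise inside the smaller slab. By (5) this loses at most the crossing cost of the smaller slab. The last assertion follows since disjoint slabs are independent. ∎

## IV. Environment Shorter Than the Critical Length

### A. The Longest Path Policy

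The policy below is that of [1], with one change. It replans after a fixed time, rather than after a fixed fraction of the planned captures.

> **The Longest Path (LP) policy**
> *Assumes:* replanning period $\sigma=\frac12\min\{h,w^{3/2}\}$.
> 1. At time $s_k=k\sigma$, compute a longest path in the strip on $[s_k,s_k+h]$ that starts at $X(s_k)$. Break ties by any causal rule.
> 2. Follow it for $\sigma$ time units.
> 3. Repeat.

**Theorem IV.1 (LP policy, short environments).** If $w\ge1$ and $h\le2w^{3/2}$, then $\rho(\mathrm{LP})\le C(1+h)^{-2/3}$.

*Proof.* Here $\sigma\ge h/4$, so we may assume $\sigma\ge1$. Let $J_k$ be the weight of the $k$th plan and $y_k$ its endpoint. The next plan could finish the old one and then return to $y_k$. Thus

$$J_{k+1}\ge J_k-N(s_k,s_{k+1})+T(y_k,s_k+h;y_k,s_{k+1}+h).$$

The demands in the last term are independent of $y_k$. Apply Lemma III.3(a) to a rectangle of width $\sigma^{2/3}\le w$ that lies in the strip and contains the abscissa $y_k$. The last term then has mean at least $2\sigma-C\sigma^{1/3}$. Summing over $k$ and using $\mathbb EJ_k\le2wh$ gives $g(\mathrm{LP})\ge2-C\sigma^{-2/3}$. Now apply (4). ∎

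### B. Capture Rate Upper Bound

We first show that a longest path with a free endpoint falls short of $2n$ on average. The principle that non-Gaussian fluctuations force such a deficit appears in [16].

**Lemma IV.2 (Mean deficit).** For large $n$, $\ \mathbb E[\max_yT^0(0,0;y,n)]\le2n-c_0n^{1/3}$, with $c_0>0$ absolute.

*Proof.* Let $Y=\max_yK_n(0,y)$, and let $S_k$ be a sum of $k$ independent copies of $Y$. Concatenate $k$ longest paths with free endpoints and apply Lemma III.3(b) with duration $kn$. This gives $\mathbb ES_k^+\le Ck^{1/3}$ for all $k$, so $\mathbb EY\le0$.

By Theorem III.1(i), $\mathbb E|Y-\mathbb EY|\ge\mathbb P[Y\ge1]\ge c$. Symmetrization and Khintchine's inequality give $\mathbb E|S_k-\mathbb ES_k|\ge c\sqrt k\,\mathbb E|Y-\mathbb EY|$. Therefore

$$c\sqrt k\le\mathbb E(S_k-\mathbb ES_k)^+\le Ck^{1/3}-k\,\mathbb EY.$$

Take $k$ to be a large constant. ∎

**Theorem IV.3 (Every causal policy, short environments).** For all $w,h>0$ and every causal policy $P$, $\ g(P)\le2-c(1+h)^{-2/3}$.

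*Proof.* Increasing $h$ only adds policies, so assume $h$ is large. Put

$$d_j=h^{-4/3}\,\mathbb E\big[(X((j+1)h)-X(jh))^2\big]\le h^{2/3}.$$

By causality, $X((j-1)h)$ is independent of the points after time $jh$. We use this twice.

First, let $x_0=h^{-2/3}X((j-1)h)$. For the time interval $[jh,(j+1)h]$, Lemma III.3(b) and a union bound give

$$\mathbb E\sup_{x,y}\big[K_h(x,y)+(x-y)^2/10-(x-x_0)^2/20\big]\le C .$$

Evaluating along the vehicle's path,

$$\mathbb EN(jh,(j+1)h)\le2h+h^{1/3}(C-d_j/10+d_{j-1}/20).\tag{6}$$

Second, fix an integer $m$. Form $\Pi'$ by replacing the points with times in $((j-1)h,jh]$ by an independent copy. Keep the trajectory $X$ generated by $\Pi$. After time $(j-1)h$, the process $\Pi'$ is Poisson and independent of $X((j-1)h)$.

Travel from $X((j-1)h)$ to $X(jh)$ along a plane geodesic of $\Pi'$, and then follow $X$ for time $mh$. By Lemma IV.2, this path has mean $\Pi'$-weight at most $2(m+1)h-c_0(mh)^{1/3}$. The ends of the first leg are independent of the new points. By Theorem III.1(ii) and $\phi(\alpha)\ge1-\alpha^2$, that leg has mean weight at least $2h-(2d_{j-1}+C)h^{1/3}$. Hence

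$$\mathbb EN(jh,(j+m)h)\le2mh+h^{1/3}(2d_{j-1}+C-c_0m^{1/3}).\tag{7}$$

Average (6) and (7) over $1\le j\le J$. Write $\bar d$ for the average of the $d_j$, and $G=h^{2/3}\big(\mathbb EN(0,Jh)/(Jh)-2\big)$. As $J\to\infty$,

$$G\le C-\bar d/20+o(1),\qquad mG\le2\bar d+C-c_0m^{1/3}+o(1).$$

Thus $(m+40)G\le41C-c_0m^{1/3}+o(1)$. Take $m$ to be a large constant. ∎

## V. Environment Longer Than the Critical Length

Beyond $L_*$, comparison with the plane rate $2$ is too coarse. We compare policies directly with longest paths in the strip.

### A. Bottlenecks

A slab with $\Delta=0$ is a bottleneck: by (5), the best place to enter it does not depend on what follows it. The next proof uses Theorem III.2 to exclude disjoint longest paths, as in [14].

**Lemma V.1 (Frequency of bottlenecks).** If $w\ge1$ and $t\ge w$, then $q_1(t)\le Ce^{-ct/w^{3/2}}$.

*Proof.* Put $n=w^{3/2}$. By Lemma III.5 it suffices to show $\mathbb P[\Delta(0,3n)=0]\ge c$. For bounded $w$ the slab is empty with probability at least $c$, so let $w$ be large.

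Let $2n+M\sqrt w$ be the largest weight of a path in the slab $[n,2n]$, and set $u(\theta)=\mathbb P[M\ge\theta]$. Suppose the two outer slabs are regular. Then every longest path between given points at times $0$ and $3n$ collects at least $2n+(M-4\theta_0)\sqrt w$ points in the middle slab.

Take longest paths from $0$ to $0$ and from $w$ to $w$. If they meet, exchanging tails shows $\Delta=0$. If not, they collect disjoint sets of points. Theorem III.2 therefore gives, for every $\theta$,

$$\mathbb P[\Delta(0,3n)=0]\ge\tfrac14\big(u(\theta)-u(\theta-4\theta_0)^2\big).$$

Let $\theta_k=(4k+1)\theta_0$, and recall $u(\theta_0)\le1/4$. If $u(\theta_k)\le2u(\theta_{k-1})^2$ for all $1\le k\le k_0$, then $u(\theta_{k_0})\le2^{-2^{k_0}}$. But Lemma III.3(c) gives $u(\theta_{k_0})\ge e^{-C\theta_{k_0}^{3/2}}$ for large $w$. These conflict for a large absolute $k_0$. So some $k\le k_0$ satisfies

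$$u(\theta_k)-u(\theta_{k-1})^2\ge u(\theta_k)/2\ge u(\theta_{k_0})/2\ge c.\qquad∎$$

### B. The Hedged Longest Path Policy

Assume $h-\sigma\ge w$. Call a path from $X(s_k)$ on $[s_k,s_{k+1}]$ *safe* if, for every $y\in[0,w]$, it extends to a longest path from $(X(s_k),s_k)$ to $(y,s_k+h)$. A safe segment extends in particular to a longest path with a free endpoint. Preferring safe segments is therefore only a tie-breaking rule.

> **The Hedged Longest Path (HLP) policy**
> *Assumes:* the same period $\sigma$.
> 1. At time $s_k$, if $h-\sigma\ge w$ and a safe segment exists, follow it.
> 2. Otherwise follow a longest path for $\sigma$ time units, as in the LP policy.
> 3. Repeat.

With $n$ visible demands, $T$ is a step function with $O(n)$ steps in each endpoint. Step 1 thus takes polynomial time.

**Lemma V.2 (Safe segments).** Let $h-\sigma\ge w$ and $\Delta=\Delta(s_{k+1},s_k+h)$. If $\Delta=0$, every segment the LP policy may choose is safe. If $\Delta=1$, a safe segment exists.

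*Proof.* For $x$ reachable at time $s_{k+1}$, set

$$\psi_y(x)=T(X(s_k),s_k;x,s_{k+1})+T(x,s_{k+1};y,s_k+h)-T(0,s_{k+1};y,s_k+h).$$

A longest path to $x$ is safe exactly when $x$ maximizes every $\psi_y$. By (5), $\psi_y-\psi_0$ is nondecreasing in $x$, with values in $\{0,\dots,\Delta\}$. If $\Delta=0$, all $\psi_y$ coincide and the first claim follows.

If $\Delta=1$, let $x^*$ be the rightmost maximizer of $\psi_0$. It exists because $\psi_0$ is upper semicontinuous. Fix $y$. If $\psi_y(x^*)=\psi_0(x^*)+1$, then $x^*$ maximizes $\psi_y$. Otherwise $\psi_y=\psi_0$ at and to the left of $x^*$. To the right of $x^*$, integrality gives $\psi_y\le\psi_0+1\le\psi_0(x^*)$. Again $x^*$ maximizes $\psi_y$. ∎

**Theorem V.3 (LP and HLP policies, long environments).** Let $h-\sigma\ge w$. Then

$$g_\infty-g(\mathrm{LP})\le\frac{C\sqrt w}{\sigma}\,q_1(h-\sigma),\qquad g_\infty-g(\mathrm{HLP})\le\frac{C\sqrt w}{\sigma}\,q_2(h-\sigma).$$

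*Proof.* We charge each decision its loss in hindsight, as in [17]. Fix a large multiple $t$ of $\sigma$, and let $V_s(x)=\max_yT(x,s;y,t)$. Define

$$R_k=V_{s_k}(X(s_k))-N(s_k,s_{k+1})-V_{s_{k+1}}(X(s_{k+1}))\ge0.$$

These terms sum to $V_0(X(0))-N(0,t)$. Any path can be joined within time $w$, so $\mathbb EV_0(X(0))=g_\infty t+o(t)$.

Put $e=s_k+h$. We may ignore the boundedly many $k$ with $e+w+w^{3/2}>t$. If the executed segment is safe, then $R_k=0$. In any case, with $J_k$ the weight of the plan,

$$V_{s_k}(X(s_k))\le J_k+\max V_e,\qquad N(s_k,s_{k+1})+V_{s_{k+1}}(X(s_{k+1}))\ge J_k+\min V_e .$$

So $R_k\le\max V_e-\min V_e$. This oscillation is independent of $\Delta(s_{k+1},e)$. For $w\ge1$ it is at most $2\Theta\sqrt w$, with $\Theta$ as in (3). For $w<1$ it is at most the number of demands in $[e,e+w]$, whose mean is $2w^2$. In both cases its mean is at most $C\sqrt w$. Lemma V.2 completes the proof. ∎

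### C. Capture Rate Upper Bound

To force a loss on every policy, we build two rich lanes that are costly to switch between. They stay nearly tied as far as the vehicle can see. Beyond that, the lane on the vehicle's side ends.

Define the *shortfall* on a window $[s,s+t]$ as

$$T(X(s),s;X(s+t),s+t)-N(s,s+t)\ge0 .$$

Concatenating longest paths over consecutive windows shows that

$$\text{mean shortfall}\ge\eta\ \text{ on every window of duration }t\quad\Longrightarrow\quad g_\infty-g(P)\ge\eta/t.\tag{8}$$

For bounded $w$ we can prescribe the demands one by one. The *diamond* between two points is the union of all paths joining them.

**Lemma V.4 (Two sparse lanes).** Let $w,h>0$ and $0<\varepsilon\le1/5$. Put $\ell=(1-4\varepsilon)w$, $k=\lceil h/\ell\rceil$ and $t=2w+(k+1)\ell$. Every causal policy satisfies

$$g_\infty-g(P)\ge(\varepsilon w)^{4k+2}e^{-2wt}/t .$$

*Proof.* Divide a window into a slab of duration $w$, then $k+1$ inner slabs of duration $\ell$, then a slab of duration $w$. In an inner slab starting at time $s$, mark the diamond between $(\varepsilon w/2,s)$ and $(\varepsilon w/2,s+\varepsilon w)$, and its mirror image. Each holds $(\varepsilon w)^2$ demands on average.

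Require exactly one demand in each diamond of the first $k$ inner slabs. In the last inner slab, require one demand in the diamond on the *far* side. This is the side opposite the half occupied by the vehicle when the first inner slab begins. Require no other demands in the window. Since $k\ell\ge h$, the far side is determined independently of the last inner slab and all later ones. The event therefore has probability $(\varepsilon w)^{4k+2}e^{-2wt}$.

A path with the vehicle's endpoints can collect $k+1$ demands on the far side. No path visits opposite diamonds in the same slab or in consecutive slabs, and the vehicle cannot reach the first far diamond. So it collects at most $k$. Apply (8). ∎

For large $w$ this event is far too rare. We instead build lanes out of fluctuations on the scale $w^{3/2}$. Let $H$ be a large absolute integer and put

$$R=H^3,\qquad\Lambda=H^7,\qquad D=4H^8,\qquad r=w/D,\qquad\ell=r^{3/2}.$$

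Measure abscissas in units of $r$. Define *sites* $a=D/4$ and $b=3D/4$, with *zones* $Z_\zeta=[\zeta-R,\zeta+R]$ for $\zeta\in\{a,b\}$. For a slab $[s,s+\ell]$ and $x,y\in[0,D]$, define the *score*

$$\kappa(x,y)=\ell^{-1/3}\big(T(xr,s;yr,s+\ell)-2\ell\big)-2H .$$

For nonempty $S\subset\{a,b\}$, call the slab *$S$-planted* if:

- **(P1)** for each $\zeta\in S$, $\kappa(\zeta,\zeta)\ge0$ and $|\kappa|\le\Lambda$ on $Z_\zeta\times Z_\zeta$;
- **(P2)** $\kappa(x,y)\le-1-|x-y|$ for all other pairs $(x,y)$.

**Lemma V.5 (Planted slabs).** For each sufficiently large $H$ there are $p>0$ and $w_1$ such that, for all $w\ge w_1$ and each $S$, a slab is $S$-planted with probability at least $p$.

*Proof.* The *corridor* of $\zeta\in S$ is the set $|x-\zeta|\le1/2$. Let $E_1$ be the event that each corridor contains a path from $\zeta$ to $\zeta$ of weight at least $2\ell+2H\ell^{1/3}$. By Lemma III.3(c), $\mathbb P[E_1]\ge e^{-CH^{3/2}}$.

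Let $E_2$ be the event that, after deleting the points in these corridors, $K_\ell\le H-(x-y)^2/10$ on $[0,D]^2$. It is independent of $E_1$. By Lemma III.3(b), $\mathbb P[E_2]\ge1-CDe^{-c\sqrt H}\ge1/2$.

Let $E_3$ be the event that the full process satisfies the following.

1. $K_\ell\le H^4-(x-y)^2/10$ on $[0,D]^2$.
2. The conclusion of Lemma III.3(a) holds with $\theta=H^4$ for all integer unit intervals $I,J$ in a common zone.
3. For each integer $z\in[0,D]$, the plane geodesics from $z$ to $z$ stay within $R/4$ of $z$.

Then $\mathbb P[E_3^c]\le CD^2e^{-cH^2}\le\mathbb P[E_1]/4$ for large $H$. So all three events hold with probability at least $\mathbb P[E_1]/4$. Assume they do.

On a zone, items 1 and 2 give $-CH^6\le\kappa\le H^4$. Together with $E_1$ this is (P1). Item 1 gives (P2) when $|x-y|\ge R/4$.

It remains to treat pairs in (P2) with $|x-y|<R/4$. Let $[z_-,z_+]$ be the smallest interval with integer ends containing $x$ and $y$. Its distance from each $\zeta\in S$ exceeds $3R/4-1$. Replacing two paths by their pointwise maximum and minimum preserves their total weight. Applying this with the geodesics at $z_-$ and $z_+$, item 3 yields a longest plane path from $x$ to $y$ within $R/4$ of $[z_-,z_+]$. That path avoids the corridors. By $E_2$,

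$$\kappa(x,y)\le-H-(x-y)^2/10\le-1-|x-y|.\qquad∎$$

**Theorem V.6 (Every causal policy, long environments).** For $w\ge1$, $h>0$ and every causal policy $P$,

$$g_\infty-g(P)\ge\frac cw\,e^{-Ch/w^{3/2}} .$$

*Proof.* Fix $H$ large enough for Lemma V.5 and for the inequalities below. Lemma V.4 covers $1\le w\le w_1$, so let $w>w_1$. Put $k=\lceil h/\ell\rceil$, $m=k+D$ and $\Gamma=8\Lambda$.

*Step 1: lane values.* Consider $k$ consecutive $\{a,b\}$-planted slabs followed by $D$ slabs that are $\{a\}$-planted. A *route* is a sequence of positions at slab boundaries. Its score is the sum of the scores of its steps.

An *$a$-step* has both ends in $Z_a$. A *$b$-step* has both ends in $Z_b$ and lies in one of the first $k$ slabs. All other steps are *transit steps*, and they obey (P2).

Let $A(i,j)$ be the best score of a route from $a$ at boundary $i$ to $a$ at boundary $j$ with no $b$-step. Define $B(i,j)$ symmetrically for $j\le k$. By (P1), $A\ge0$ and $A(j,j+1)\le\Lambda$.

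Any route on $[i,j]$ with no $b$-step scores at most $A(i,j)+4\Lambda$, whatever its endpoints. This is clear if it has no $a$-step. Otherwise, move to $a$ all positions up to the start of its first $a$-step, and all positions from the end of its last $a$-step onward. The transit steps so replaced only gain, and those two $a$-steps lose at most $2\Lambda$ each. Splitting and concatenating routes now gives

$$0\le A(i,l)-A(i,j)-A(j,l)\le\Gamma\qquad(i\le j\le l).\tag{9}$$

The same statements hold for $B$.

*Step 2: keeping the lanes tied.* Let $E_j=A(0,j)-B(0,j)$. Call the first $k$ slabs *balanced* if $|E_j|\le8\Gamma$ for all $j\le k$. We claim that, given that they are $\{a,b\}$-planted, they are balanced with probability at least $2^{-k}$.

Under this conditioning the slabs are independent. Their law is invariant under reflection of the strip, which exchanges $A$ and $B$. Put $j_0=0$, and let $j_{i+1}$ be the first $j\in(j_i,k]$, if any, with $|A(j_i,j)-B(j_i,j)|\ge\Gamma$.

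By (9), this difference changes by at most $2\Gamma$ per step. Its absolute value is thus at most $3\Gamma$ until $j_{i+1}$, or until $k$ if there is no $j_{i+1}$. Also by (9),

$$\big|E_j-E_{j_i}-\big(A(j_i,j)-B(j_i,j)\big)\big|\le\Gamma .$$

Say that stage $i$ *fails* if $j_{i+1}$ exists and the difference there has the same sign as $E_{j_i}\ne0$. By symmetry, given the slabs up to $j_i$, this has probability at most $1/2$. There are at most $k$ stages, so with probability at least $2^{-k}$ none fails.

In that case each completed stage changes $E$ by at most $4\Gamma$, and never in the direction of its sign. By induction $|E_{j_i}|\le4\Gamma$ for all $i$. Hence $|E_j|\le8\Gamma$ for all $j\le k$, as claimed.

*Step 3: the wrong side loses.* Assume balance. We show that every route on $[0,m]$ starting in $[D/2,D]$ scores at most $A(0,m)-D/8$.

List the route's $a$-steps and $b$-steps in order. A maximal run of one type, with the transit steps inside it, is a *sojourn*. By Step 1 and balance, a sojourn on $[i,j]$ scores at most $A(0,j)-A(0,i)+17\Gamma$. Since $A(0,\cdot)$ is nondecreasing, $n$ sojourns together score at most $A(0,m)+17\Gamma n$.

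If there is no $a$-sojourn, then $n\le1$ and the last $D$ steps are transit steps outside it. The score is at most $A(0,m)+17\Gamma-D$.

If there are $n_a\ge1$ sojourns of type $a$, then $n\le3n_a$. Each is preceded by transit steps leading from $[D/2,D]$ to $Z_a$, which cost at least $D/4-R$. The score is at most $A(0,m)+n_a(51\Gamma+R-D/4)$.

For large $H$, both bounds are at most $A(0,m)-D/8$.

*Step 4: the window.* Require the following, in order:

1. a regular slab;
2. $k$ balanced $\{a,b\}$-planted slabs;
3. $D$ slabs planted only at the site opposite the half that the vehicle occupies at the start of item 2;
4. a regular slab.

Since $k\ell\ge h$, the side in item 3 is determined independently of the slabs in items 3 and 4. The event thus has probability at least $\frac14(p/2)^kp^D$.

On this event, compare the vehicle with a path that has the same endpoints and follows the best route in the surviving lane. By Step 3 or its mirror image, the shortfall is at least

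$$\tfrac D8\,\ell^{1/3}-4\theta_0\sqrt w=\big(\tfrac D8-4\theta_0\sqrt D\big)\ell^{1/3}\ge\ell^{1/3}.$$

The window lasts at most $Ck\ell$. By (8), $g_\infty-g(P)\ge c\,\ell^{-2/3}e^{-Ck}$. Finally, $\ell^{2/3}=w/D$ and $k\le1+Ch/w^{3/2}$. ∎

### D. The Price of Causality

**Theorem V.7 (Price of causality).** Consider one vehicle confined to the deadline, with $\lambda W\ge2$. There are absolute constants $c,C>0$ such that, for all $L,v>0$ and every causal tie-breaking rule in the LP policy,

$$\frac{c\,e^{-Ch/w^{3/2}}}{(1+h)^{2/3}}\le\rho^*\le\rho(\mathrm{LP})\le\frac{C\,e^{-ch/w^{3/2}}}{(1+h)^{2/3}} .$$

*Proof.* By (4), $\rho(P)$ and $g_\infty-g(P)$ agree up to absolute factors.

For $h\le2w^{3/2}$ the upper bound is Theorem IV.1. For $h>2w^{3/2}$, Theorem V.3 and Lemma V.1 give $\rho(\mathrm{LP})\le Cw^{-1}e^{-ch/w^{3/2}}$. Write $w^{-1}=h^{-2/3}(h/w^{3/2})^{2/3}$ and absorb the last factor into the exponential.

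For the lower bound, Theorem IV.3 and (4) give $g_\infty-g(P)\ge c(1+h)^{-2/3}-C/w$. This suffices when $1+h\le\varepsilon_0w^{3/2}$, for a small absolute $\varepsilon_0$. Otherwise $w^{-1}\ge\varepsilon_0^{2/3}(1+h)^{-2/3}$, and Theorem V.6 applies. ∎

**Remark V.8 (Comparison with earlier bounds).** For $\lambda W\ge2$, the theorem gives $\rho(\mathrm{LP})\le C\sqrt w/h$. That is,

$$\rho(\mathrm{LP})\le vd/L\qquad\text{with } d=CW(\lambda W)^{-1/4}.$$

This is an improvement of the form suggested in [1]. Taking $L=L_*$ shows that no causal policy admits such a bound, for all $L$, with $d$ of smaller order.

Next fix $L,W,v$ and let $\lambda\to\infty$. By (4) and the theorem, the optimal causal capture fraction and that of the LP policy are both

$$\sqrt{\frac{2}{\lambda W}}\left(1-\Theta\Big(\big(v^2W/\lambda L^2\big)^{1/3}\Big)\right).$$

This includes the case $L<vW$. The explicit lower bound of [1] requires $L\ge vW$ and is asymptotically smaller by a factor $\sqrt\pi$. □

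## VI. The Optimal Exponent

The two exponents in Theorem V.7 differ by a constant factor. We now close that gap as $L\to\infty$. Lemma V.2 showed that a crossing cost of one can always be hedged. We show that a crossing cost of two can be turned into an unavoidable loss.

By Lemma III.5 and Fekete's lemma, the limit

$$\gamma(w)=\lim_{t\to\infty}\frac1t\log\frac1{q_2(t)}=\sup_{t\ge w}\frac1t\log\frac1{q_2(t)}\tag{10}$$

exists in $[0,\infty]$.

**Theorem VI.1 (Optimality of the HLP exponent).** Consider one vehicle confined to the deadline, and fix any $w>0$. Then $0<\gamma(w)<\infty$ and

$$\lim_{h\to\infty}\frac1h\log\frac1{\rho^*}=\lim_{h\to\infty}\frac1h\log\frac1{\rho(\mathrm{HLP})}=\gamma(w).$$

Moreover, $c\,w^{-3/2}\le\gamma(w)\le Cw^{-3/2}$ for $w\ge1$, and $\gamma(w)\sim4w^{-1}\log(1/w)$ as $w\to0$.

*Proof.* Write $\gamma=\gamma(w)$. An empty slab has $\Delta=0$, so $q_2(w)<1$ and $\gamma>0$. For large $h$ the period $\sigma$ is constant, and Theorem V.3 gives

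$$\liminf_{h\to\infty}\frac1h\log\frac1{\rho(\mathrm{HLP})}\ge\gamma .$$

Comparing with Lemma V.4 shows that, for $0<\varepsilon\le1/5$,

$$\gamma\le\frac{4\log(1/\varepsilon w)}{(1-4\varepsilon)w}+2w<\infty.\tag{11}$$

Since $\rho^*\le\rho(\mathrm{HLP})$, the two limits follow once we bound $\rho^*$ from below.

*Step 1: a slab with well-behaved ends.* Fix $\varepsilon\in(0,1)$, let $h$ be large, and put $t=(1+2\varepsilon)h$. By Poisson tails there is $\beta=\beta(w)$ such that the slab $[0,t]$ holds more than $\beta h$ demands with probability at most $e^{-4\gamma h}$. So with probability at least $q_2(t)/2$, it has $\Delta\ge2$ and at most $\beta h$ demands.

Put $\nu=\lceil8\beta w/\varepsilon\rceil$ and $\delta=\min\{\varepsilon/(32\beta),\,w/4\}$. Call a slab $[s,s']$ *clean* if the following hold, together with their time reversals at $s'$:

- at most $\nu$ demands have times in $[s,s+w]$;
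- no demand $(\xi,u)$ in the slab has $|u-s-\xi|\le\delta$ or $|u-s-(w-\xi)|\le\delta$.

Choose $s\in[0,\varepsilon h]$ and $s'\in[t-\varepsilon h,t]$ uniformly at random. Given at most $\beta h$ demands, each of the four conditions fails with probability at most $1/8$, by Markov's inequality. Also $\Delta(s,s')\ge\Delta(0,t)$.

By Fubini's theorem there are deterministic $s,s'$, with $h\le s'-s\le3h$, such that the event

$$\mathcal B=\{[s,s']\text{ is clean and }\Delta(s,s')\ge2\}$$

has probability at least $q_2(t)/4$. It depends only on the demands in $[s,s']$. By stationarity we may translate this slab to any time.

Write $T(x,y)=T(x,s;y,s')$. On $\mathcal B$, changing one endpoint changes $T$ by at most $\nu$, because any path can be joined within time $w$. Moreover, $T$ does not change as an endpoint ranges over $[0,\delta]$, or over $[w-\delta,w]$, because the set of reachable demands does not change.

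*Step 2: forcing a choice.* Consider the window $[s-w-\delta,\ s'+w+\delta]$. Call a set of demands a *chain* if one path collects them all. On $\mathcal B$ put

$$n_w=2\nu,\qquad n_0=2\nu+1+T(w,0)-T(0,0)\in[\nu+1,\,3\nu+1].$$

Before time $s$, require exactly two groups of demands in the window. One is a chain of $n_0$ demands in the diamond between $(\delta/2,s-\delta/2)$ and $(\delta/2,s)$. The other is a chain of $n_w$ demands in its mirror image.

After time $s'$, require only a chain of $\nu$ demands. If $X(s)\ge w/2$, it must lie in the diamond between $(\delta/2,s')$ and $(\delta/2,s'+\delta/2)$. Otherwise it must lie in the mirror image.

By causality, $X(s)$ is independent of the demands after $s'$. Given $\mathcal B$, these requirements therefore hold with probability at least some $p'(w,\varepsilon)>0$, independent of $h$ and of the policy.

Suppose $X(s)\ge w/2$. The vehicle misses the left entry chain. It can touch the right entry chain only if $X(s)\ge w-\delta$, and the exit chain only if $X(s')\le\delta$. Each chain has at least $\nu$ demands, so by Step 1 the vehicle collects at most $n_w+T(w,0)+\nu$. Another path with the same endpoints collects $n_0+T(0,0)+\nu$, which is one more.

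Suppose $X(s)<w/2$. In the same way, the vehicle collects at most $n_0+T(0,w)+\nu$. Another path collects $n_w+T(w,w)+\nu$. The difference is $\Delta(s,s')-1\ge1$.

By (8), every causal policy satisfies

$$g_\infty-g(P)\ge\frac{p'(w,\varepsilon)\,q_2((1+2\varepsilon)h)}{12(h+w)} .$$

Hence $\limsup_hh^{-1}\log(1/\rho^*)\le(1+2\varepsilon)\gamma$. Letting $\varepsilon\to0$ proves both limits.

*Step 3: size of the exponent.* For $w\ge1$ the bounds follow from Theorem V.7.

For small $w$, consider a slab of duration $w$. Paths from $0$ to $0$ and from $w$ to $w$ can meet only at its center. So $\Delta\ge2$ almost surely requires two demands, and $q_2(w)\le(2w^2)^2/2=2w^4$. By (10), $\gamma\ge w^{-1}\log(1/2w^4)$. The matching upper bound follows from (11) by letting $w\to0$ and then $\varepsilon\to0$. ∎

## VII. Conclusions

For a single vehicle on the deadline and $\lambda W\ge2$, we bounded the price of causality from both sides at every environment length. The price decays polynomially up to the critical length $L_*=vW(\lambda W/2)^{1/4}$ and exponentially beyond it. Periodic replanning of a longest path attains both behaviors, up to the constants in (2). With hedged tie-breaking, it attains the optimal exponent as $L\to\infty$ at every arrival rate.

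Our constants are not optimized and are not intended as numerical predictions. We have not evaluated $\gamma(w)$ in closed form, and we do not know whether $w^{3/2}\gamma(w)$ converges as $w\to\infty$. The results also leave open the price of causality for several vehicles, and for a vehicle that may leave the deadline.
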